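\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Reconciling Sets of Data Whose Difference\\ Has a Small Automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two hosts hold sets of $q$-ary strings of length $n$, and one of them must learn the symmetric difference from a single message. We allow the difference to be exponentially large, and assume that it is recognized by a small deterministic automaton which neither host knows. We give linear schemes, with shared randomness and a small error probability, that recover the automaton in polynomial time. For automata of width $w$ that read the coordinates in an agreed order, $(q-1)nw(2\log w+O(\log n))$ bits suffice, however many strings differ. If the alphabet is large and the automaton also tells which host holds each string, the factor $2$ can be removed. The message is then within a factor $1+o(1)$ of the counting bound as $n\to\infty$, provided that $w=q^{o(n)}$ is superpolynomial in $n\log q$. A third scheme handles automata that run on an agreed balanced tree and tell the hosts apart. Its cost is the number of transitions times logarithmic factors, one of which depends on the size of the difference. This case includes the similar sets of Gabrys and Farnoud with any number of blocks.
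\end{abstract}

\section{Introduction}\label{sec:intro}

Let Host $A$ store a set $\cS^A$ and let Host $B$ store a set $\cS^B$, both consisting of strings of length $n$ over an alphabet of size $q$. In one-round \textbf{\textit{set reconciliation}}, Host $A$ sends one message, computed without knowledge of $\cS^B$, from which Host $B$ must find $\cS^A\triangle\cS^B$.

When all that is known is that at most $d$ strings differ, the cost is roughly that of listing $d$ strings. This can be achieved with polynomial interpolation \cite{MTZ}, with BCH codes \cite{DORS}, or, up to a constant factor, with invertible Bloom filters \cite{EGUV}. Recent refinements appear in \cite{KPW} and \cite{LXYZ}. Several works lower the cost per string by using structure. In \cite{MM1} and \cite{MM2} the elements are sets or files that have been slightly edited, and in \cite{AGHRW} the receiver has a prior on the elements.

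Gabrys and Farnoud \cite{GF} proposed to exploit relations \emph{among the differing strings themselves}. In their $(t,h,\ell)$-sets, the difference is a union of at most $t$ blocks, each with at most $h$ strings and Hamming diameter at most $\ell$. For binary strings, their scheme for $t>1$ sends about $t^2n+2th(\ell+t)\log n$ bits. It requires a set of coordinates that identifies the blocks, and they ask for schemes that do without one.

This paper takes their proposal further. In the schemes above, the message still grows linearly with the number of differing strings. Yet a difference made of related strings can be very large and still have a short description. A replica may have missed the allocation of a range of identifiers, or the insertion of every combination of a few lists of field values. Such sets have small deterministic automata, which are the basis of decision diagrams \cite{Bryant} and are closely related to factorized databases \cite{OZ}. We ask whether the hosts can pay only for the automaton. The difficulty is that Host $A$ cannot compute it, because it does not know which of its strings Host $B$ already has. The common part of the two sets is arbitrary.

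The coloring argument of \cite{KLT} shows that a short message exists, but gives no efficient way to decode it. The closest efficient methods that we know treat the indicator of the difference as a tensor of low rank. They come from the study of weighted automata \cite{BBBKV}, \cite{FS} and from sketches of tensor trains \cite{KVV}. For an automaton with $w$ states per coordinate, they use on the order of $qnw^2$ numbers or more, since a general tensor train of rank $w$ has that many parameters. The automaton itself takes only about $qnw\log w$ bits.

We close this quadratic gap. For a fixed error probability, the contributions are as follows.
\begin{enumerate}
\item A difference of width $w$ can be reconciled with $(q-1)nw(2\log w+O(\log n))$ bits (Theorem~\ref{th:width}). At least $(q-1)(n-2\lceil\log_q w\rceil)w\log w-1$ bits are needed (Theorem~\ref{th:lower}).
\item Suppose that the automaton also tells which host holds each string, and that $q$ exceeds $n$ by a squared logarithmic factor. Then $qnw(\log w+O(\log n+\log\log(qw)))$ bits suffice (Theorem~\ref{th:sharp}). This meets the lower bound up to a factor $1+o(1)$ when $\lceil\log_q w\rceil=o(n)$ and $\log(n\log q)=o(\log w)$.
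\item Suppose that an automaton on a balanced tree has $s$ transitions and tells the hosts apart, and that at most $d$ strings differ. Then $O(s\log n\,\log(nqs)\log(nqsd))$ bits suffice (Theorem~\ref{th:tree}). As a special case, all $(t,h,\ell)$-sets can be reconciled without identifying coordinates (Corollary~\ref{cor:blocks}).
\end{enumerate}
Decoding takes time polynomial in $n$, $q$ and the size of the automaton, even if the difference is too large to list. The order of the coordinates, or the tree, must be agreed in advance. Unlike the schemes of \cite{GF}, ours use shared randomness and err with small probability. We do not obtain these message lengths with zero error.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:bounds} proves the lower bounds. Section~\ref{sec:width} treats differences of bounded width, and Section~\ref{sec:tree} treats automata on trees. Section~\ref{sec:sharp} combines the two methods to meet the lower bound. Section~\ref{sec:conc} lists what remains open.

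\section{Model and Preliminaries}\label{sec:model}

Let $\Sigma=\{0,\dots,q-1\}$, where $q\ge2$, and let $n\ge 2$. Logarithms are binary unless a base is shown. A scheme has \emph{error} $\eps\le 1/2$ if, for every admissible pair of sets fixed before the shared random bits are drawn, Host $B$ is wrong with probability at most $\eps$. Our schemes are \emph{linear}: the message for a set is the sum, in a finite abelian group, of one term for each of its strings. It can therefore be updated as strings are inserted and deleted. Host $B$ subtracts its own message from that of Host $A$, and the result depends only on
\[
f=\one_{\cS^A}-\one_{\cS^B}:\Sigma^n\to\{-1,0,1\}.
\]
We call $f$ the \emph{signed difference}. Its reduction modulo $2$, which is the indicator of $\cS^A\triangle\cS^B$, is the \emph{unsigned difference}. The definitions below apply to either.

For $I\subseteq[n]$ and $a\in\Sigma^I$, the \emph{residual} $f_a$ is the function $c\mapsto f(a,c)$ on $\Sigma^{[n]\setminus I}$. Group together the strings $a\in\Sigma^I$ that have the same nonzero residual. The resulting sets are the \emph{states} on $I$.

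\begin{definition}\label{def:width}
The states at \emph{depth} $i\ge1$ are the states on $\{1,\dots,i\}$. At depth $0$ there is one state, which contains the empty string. The \emph{cells} at depth $i$ are the sets $U\sigma=U\times\{\sigma\}$, where $U$ is a state at depth $i-1$ and $\sigma\in\Sigma$. The difference has \emph{width} at most $w$ if there are at most $w$ states at each depth.
\end{definition}

\begin{definition}\label{def:tree}
Let $T$ be a full binary tree whose leaves are the $n$ coordinates, and let $I_v$ be the set of leaves below a node $v$. The states at $v$ are the states on $I_v$. The \emph{cells} at a leaf are the singletons of $\Sigma$. The cells at any other node are the products $U\times V$ of a state at its left child and a state at its right child. A cell is a \emph{transition} if its strings have nonzero residuals.
\end{definition}

\begin{claim}\label{cl:cells}
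At each depth or node, the cells are disjoint, the residual is constant on each cell, and every state is a union of cells.
\end{claim}
\begin{proof}
The cells are disjoint because the states that define them are. If $f_a=f_{a'}$ and $f_b=f_{b'}$, then $f(a,b,c)=f(a',b,c)=f(a',b',c)$ for all $c$. Finally, if $f_{ab}\ne0$, then $f_a\ne0$ and $f_b\neq0$, so $ab$ lies in a cell.
\end{proof}

The tables that record which cell lies in which state form a deterministic automaton for $f$. This is the Myhill--Nerode construction. In any deterministic automaton for $f$ with the same order or tree, strings that reach the same state have the same residual. Hence no such automaton has fewer states or transitions at any depth or node. Our decoders output these tables, from which one can test, count or list the differing strings. A host's own set may be given as a list or as an automaton with the agreed order or tree.

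\begin{example}
The following unsigned differences have small width.
\begin{itemize}
\item A whole Hamming ball of radius $\ell$ has width at most $\ell+1$, since the residual of a prefix depends only on its number of mismatches.
\item A union of $k$ lexicographic intervals has width at most $2k+1$, since only prefixes of endpoints have nonconstant residuals.
\item A product $X_1\times\dots\times X_r$ of lists of field values has width at most $\max_i|X_i|$.
\end{itemize}
Adding or removing $k$ arbitrary strings raises the width by at most $k$.
\end{example}

We compare residuals by the fingerprints of Blum, Chandra and Wegman \cite{BCW}. A \emph{random array} over a finite field $\F$ is a family $\rho=(\rho_{i,\sigma})$ of independent uniform elements, indexed by $i\in[n]$ and $\sigma\in\Sigma$. For a string $c\in\Sigma^J$ and a set $U\subseteq\Sigma^J$, write
\[
\rho(c)=\prod_{i\in J}\rho_{i,c_i},\qquad \rho(U)=\sum_{c\in U}\rho(c).
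\]
Distinct strings give distinct monomials of degree at most $n$. The Schwartz--Zippel lemma therefore shows that, for distinct functions $g,g':\Sigma^J\to\F$,
\begin{equation}\label{eq:sz}
\Pr\Big[\sum_c g(c)\rho(c)=\sum_c g'(c)\rho(c)\Big]\le \frac{n}{|\F|}.
\end{equation}

\section{Bounds on Information Exchange}\label{sec:bounds}

The following bounds hold for all schemes, whether or not they are linear or efficient, and even when $\cS^B$ is known to be empty.

\begin{theorem}\label{th:lower}
Consider schemes with error at most $1/2$.
\begin{enumerate}
\item Let $w\ge2$ and $\kappa=\lceil\log_q w\rceil\le n/2$. Reconciling all differences of width at most $w$ requires at least $(q-1)(n-2\kappa)w\log w-1$ bits.
\item Let $2n\le s\le 2^{n/2}$. On any tree, reconciling all differences with at most $s$ transitions requires at least $s/8-1$ bits, even if at most $s$ strings differ.
\end{enumerate}
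\end{theorem}
\begin{proof}
Let $\cS^B=\emptyset$ and let $\cS^A$ range over a family $\mathcal D$. Some choice of the random bits is correct on half of $\mathcal D$, so the message needs at least $\log|\mathcal D|-1$ bits.

For 1), give each $u\in[w]$ a distinct name $\langle u\rangle\in\Sigma^\kappa$, and put $r=n-2\kappa$. For $i\in[r]$, let $g_{i,0}$ be the identity on $[w]$, and let $g_{i,\sigma}:[w]\to[w]$ be arbitrary for $\sigma\ne0$. Consider the set of all strings
\[
\langle u_0\rangle\,\sigma_1\cdots\sigma_r\,\langle u_r\rangle,\qquad\text{where } u_i=g_{i,\sigma_i}(u_{i-1}).
\]
At each depth up to $\kappa$, at most $w$ prefixes have a nonzero residual. At later depths, a nonzero residual is determined by the latest $u_i$. So the width is at most $w$. The set determines $g_{i,\sigma}(u)$: start from $\langle u\rangle$, take $\sigma_i=\sigma$ and all other middle symbols $0$, and read the final name. We thus obtain $w^{(q-1)rw}$ distinct sets.

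For 2), put $k=\lfloor s/(2n)\rfloor$. Any $k$ strings give at most $k$ transitions at each of the $2n-1$ nodes. The number of such sets is at least $(2^n/k)^k\ge 2^{kn/2}\ge2^{s/8}$.
\end{proof}

\section{Reconciling Differences of Bounded Width}\label{sec:width}

In this section, we regard $f$ as a function with values in a finite field $\F$ and assume that its width is at most $w$. In characteristic $2$ it is the unsigned difference, and in odd characteristic it is the signed one. The hosts share independent random arrays $\rho,\alpha_1,\dots,\alpha_w$. The \emph{fingerprint} of a prefix $u$ is
\[
\phi(u)=\sum_c f(u,c)\rho(c).
\]
It depends only on $f_u$, so we may speak of the fingerprint of a state or a cell.

Host $B$ builds the automaton one depth at a time, merging cells whose fingerprints agree. It cannot ask for these fingerprints, since there is only one message. Instead, Host $A$ sends sums over \emph{all} prefixes. Once Host $B$ knows the states at one depth, each such sum becomes a linear equation with known coefficients in at most $w$ unknown fingerprints at the next depth.

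\subsection{Encoding}

A host with set $\cS$ computes the following field elements.
\begin{enumerate}
\item Let $y_0=\rho(\cS)$.
\item For $i\in[n]$, $\sigma\in\Sigma\setminus\{0\}$ and $k\in[w]$, let
\[
y_{i,\sigma,k}=\sum_{x\in\cS:\ x_i=\sigma}\alpha_k(x_1\cdots x_{i-1})\,\rho(x_{i+1}\cdots x_n).
\]
\end{enumerate}
Host $A$ transmits these $(q-1)nw+1$ elements. Each string contributes to them through $O(nw)$ field operations. If $\cS$ is given by an automaton, it is enough to accumulate the weights $\alpha_k$ in a forward pass and the weights $\rho$ in a backward pass.

From now on, $y$ denotes the message of Host $A$ minus that of Host $B$. Then $y_0$ is the fingerprint of the empty prefix. Grouping prefixes by their states gives
\begin{equation}\label{eq:system}
y_{i,\sigma,k}=\sum_{U}\alpha_k(U)\,\phi(U\sigma),\qquad k\in[w],
\end{equation}
where $U$ ranges over the states at depth $i-1$. For each such $U$ we also have
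\begin{equation}\label{eq:zero}
\phi(U)=\sum_{\sigma\in\Sigma}\rho_{i,\sigma}\,\phi(U\sigma),
\end{equation}
which is why nothing is sent for $\sigma=0$.

\subsection{Decoding}

For each state $U$, the decoder stores $\phi(U)$ and $\alpha_1(U),\dots,\alpha_w(U)$. At depth $0$ these values are $y_0$ and $1,\dots,1$. For $i=1,\dots,n$, it does the following.
\begin{enumerate}
\item For each $\sigma\ne0$, solve \eqref{eq:system} for the values $\phi(U\sigma)$.
\item Obtain the values $\phi(U0)$ from \eqref{eq:zero}.
\item Discard the cells with fingerprint $0$. Merge the cells with equal fingerprints to form the states at depth $i$.
\item For each new state $W$, set $\alpha_k(W)=\sum_{U\sigma\subseteq W}\alpha_k(U)\,(\alpha_k)_{i,\sigma}$.
\end{enumerate}
At depth $n$, the fingerprint of a state is the value of $f$ on it. Here and below, the decoder stops and reports failure if a step cannot be carried out or a size bound is exceeded.

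\begin{claim}\label{cl:solve}
With probability at least $1-2n^2w/|\F|$, the following holds for every $i$. If the stored data at depth $i-1$ are correct, then steps 1) and 2) return the true fingerprints of all cells at depth $i$.
\end{claim}
\begin{proof}
Let $U_1,\dots,U_r$ be the true states at depth $i-1$, where $r\le w$. They do not depend on the arrays. The determinant of $(\alpha_k(U_j))_{k,j\le r}$ is a polynomial of degree at most $nw$ in the entries of the arrays. To see that it is nonzero, choose a string $u_k\in U_k$, and set $(\alpha_k)_{j,\sigma}$ to $1$ if $\sigma$ is the $j$th symbol of $u_k$ and to $0$ otherwise. Since the states are disjoint, the matrix becomes the identity.

Hence the systems \eqref{eq:system} have unique solutions at all depths, except with probability $n^2w/|\F|$. All $\rho_{i,0}$ are nonzero, except with probability $n/|\F|$.
\end{proof}

\begin{theorem}\label{th:width}
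Sets whose unsigned difference has width at most $w$ can be reconciled with error $\eps$ by a linear scheme that sends
\[
\big((q-1)nw+1\big)\,\big\lceil\log(3n^2w^2/\eps)\big\rceil
\]
bits. Decoding takes time polynomial in $n$, $q$, $w$ and $\log(1/\eps)$. Encoding takes time polynomial in these parameters and in the size of the host's input.
\end{theorem}
\begin{proof}
Take the smallest field of characteristic $2$ with $|\F|\ge3n^2w^2/\eps$. Counting the zero function, there are at most $\binom{w+1}{2}\le w^2$ pairs of distinct residuals at each depth. By \eqref{eq:sz}, fingerprints separate all these pairs, except with probability $n^2w^2/|\F|$. If they do, and if the event of Claim~\ref{cl:solve} occurs, then Claim~\ref{cl:cells} and induction show that step 3) forms exactly the true states at every depth. The total failure probability is at most $3n^2w^2/|\F|\le\eps$. The decoder solves $(q-1)n$ linear systems, each in at most $w$ unknowns.
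\end{proof}

For fixed $\eps$, this is within a factor $2+o(1)$ of Theorem~\ref{th:lower} when $\lceil\log_q w\rceil=o(n)$ and $\log n=o(\log w)$. The number of differing strings plays no role. For example, a whole Hamming ball of radius $\ell$ with unknown center costs $O(qn\ell\log n)$ bits.

There are at most $(w+1)^{qnw}$ sets of width at most $w$. If we take $\eps=\frac12(w+1)^{-qnw}$, then at least half of all choices of the arrays are correct on every input. Fixing such a choice gives a zero-error scheme with polynomial-time decoding, at the larger cost of $O((qnw)^2\log(w+1))$ bits.

\section{Reconciling Differences with Few Transitions}\label{sec:tree}

The previous scheme pays for every cell. On a tree, a node whose children have $w$ states each has $w^2$ cells, and as few as $w$ of them may be transitions. In this section we pay only for the transitions. Throughout, $f$ is the signed difference, with integer values.

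The decoder again works upward from known states. The fingerprints at a node form a vector that is constant on cells and nonzero only on transitions. It is thus a sparse combination of orthogonal vectors, namely the indicators of the cells. Host $B$ knows these vectors and Host $A$ does not. Over the reals this is no obstacle, because random measurements need not know the basis in which a signal is sparse \cite{CT}. However, the vectors have exponential length, so we first shorten them by a map that can be evaluated on automata. We use the recursive sketch of tensors due to Ahle et al.~\cite{Ahle}, built here from the hashing matrices of \cite{CCF}.

A \emph{hashing matrix} has $M$ rows and independent columns. Each column has one nonzero entry, which is a uniform sign in a uniform row. Give every node $v$ of $T$ an independent hashing matrix $C_v$, with $q$ columns at a leaf and $M^2$ columns elsewhere. Define $K_v:\mathbb R^{\Sigma^{I_v}}\to\mathbb R^M$ by $K_v=C_v$ at a leaf, and by $K_v=C_v(K_{v'}\otimes K_{v''})$ at a node with children $v'$ and $v''$. Every column of $K_v$ has a single nonzero entry, equal to $\pm1$. Moreover,
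\begin{equation}\label{eq:prod}
K_v\one_{U\times V}=C_v\big(K_{v'}\one_U\otimes K_{v''}\one_V\big).
\end{equation}

\begin{lemma}\label{lem:sparse}
There is an absolute constant $c$ with the following property. Let $k,N\ge1$ be integers, let $0<\delta\le1/2$, and put
\[
M=\lceil cnN^4/\delta\rceil,\qquad m=\lceil c(k\log(2N)+\log(1/\delta))\rceil .
\]
Let $K=K_{v_1}\oplus\dots\oplus K_{v_r}$ for some nodes $v_1,\dots,v_r$, and let $G$ be an independent $m\times rM$ matrix of independent uniform signs. Fix at most $N$ pairwise orthogonal nonzero integer vectors $\psi_i$, each supported on one summand of the domain of $K$.

With probability at least $1-\delta$, every rational vector $z$ with at most $k$ nonzero entries can be computed in polynomial time from $G$, the vectors $K\psi_i$, the numbers $\|\psi_i\|_2^2$, and the measurement $GK\sum_i z_i\psi_i$.
\end{lemma}
The proof is in the appendix.

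\subsection{Encoding}

The \emph{height} of a node is its greatest distance to a leaf below it. Let $L<n$ be the height of the root. Nodes of equal height have disjoint sets of leaves. The hosts know a bound $d$ on $|\cS^A\triangle\cS^B|$, where $1\le d\le q^n$. For $0\le j\le L$, they also know a bound $s_j\ge1$ on the total number of transitions at nodes of height $j$. Put $s=\sum_j s_j$.

Choose a prime $p$ between $2ns^2/\eps$ and twice that number, and share a random array $\rho$ over $\F_p$. Let $\bar\rho(c)\in\{0,\dots,p-1\}$ be the integer that represents $\rho(c)$. The \emph{integer fingerprint} of $a\in\Sigma^{I_v}$ is
\begin{equation}\label{eq:F}
F_v(a)=\sum_c f(a,c)\,\bar\rho(c).
\end{equation}
Modulo $p$ it is a fingerprint of the earlier kind, so \eqref{eq:sz} applies to it.

For each height $j$, let $K^{(j)}$ and $G^{(j)}$ be the matrices of Lemma~\ref{lem:sparse} for the nodes of that height, with
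\[
k=s_j,\qquad N=s^2+nq,\qquad \delta=\eps/(2n).
\]
A host with set $\cS$ proceeds as follows.
\begin{enumerate}
\item For each node $v$, compute $K_vF_v^{\cS}$, where $F_v^\cS$ is defined by \eqref{eq:F} with $\one_\cS$ in place of $f$.
\item For each $j$, concatenate these vectors over the nodes of height $j$, multiply by $G^{(j)}$, and reduce modulo $2npd+1$.
\end{enumerate}
Host $A$ transmits the results of step 2).

Step 1) is immediate for a list, since each string changes one entry of $K_vF_v^\cS$. The position, sign and size of this change are computed by an automaton on $T$ with at most $2Mp$ states per node. It tracks the row and the sign for the coordinates in $I_v$, and the product of the weights for the others. If $\cS$ is given by an automaton, we form the product of the two automata and count, from the leaves upward, the strings that reach each state. This takes polynomial time.

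Let $F^{(j)}$ be the concatenation of the vectors $F_v$ at height $j$. Since $\|F_v\|_1\le pd$, every entry of
\[
y^{(j)}=G^{(j)}K^{(j)}F^{(j)}
\]
has absolute value at most $npd$. Host $B$ therefore obtains $y^{(j)}$ over the integers from the difference of the two messages, however large the two sets are.

\subsection{Decoding}

For each state $U$ at a node $v$, the decoder stores $|U|$ and $K_v\one_U$. For $j=0,\dots,L$, it does the following.
\begin{enumerate}
\item List the cells $Q$ at all nodes $v$ of height $j$. Compute $|Q|$ and $K_v\one_Q$, using \eqref{eq:prod} when $j>0$.
\item Apply Lemma~\ref{lem:sparse} to $y^{(j)}$, with the indicators of these cells as the vectors $\psi_i$. This gives a coefficient $z_Q$ for each cell.
\item At each node, discard the cells with $z_Q=0$ and merge those with equal coefficients into states.
\item Obtain the data of each new state by adding the data of its cells.
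\end{enumerate}
At the root, the state with coefficient $1$ is reported as $\cS^A\setminus\cS^B$, and the state with coefficient $-1$ as $\cS^B\setminus\cS^A$.

\begin{theorem}\label{th:tree}
Fix a tree $T$. Suppose that at most $d$ strings differ, and that the signed difference has at most $s_j$ transitions at height $j$ for each $j$. Put $s=\sum_js_j$. The scheme above is linear, has error at most $\eps$, and sends
\[
O\big(s\,\log(nqs/\eps)\,\log(nqsd/\eps)\big)
\]
bits. Decoding takes time polynomial in $n$, $q$, $s$ and $1/\eps$. Encoding takes time polynomial in these parameters and in the size of the host's input.
\end{theorem}
\begin{proof}
Every state contains a transition, so there are at most $s$ states in all. Hence each height has at most $N$ cells. Also, counting the zero function, there are at most $s^2$ pairs of distinct residuals that belong to a common node. By \eqref{eq:sz}, integer fingerprints separate all these pairs, except with probability $ns^2/p\le\eps/2$.

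The true cells depend only on $f$, and their indicators are orthogonal by Claim~\ref{cl:cells}. So the conclusion of Lemma~\ref{lem:sparse} holds for the true cells at every height, except with probability $(L+1)\delta\le\eps/2$.

Assume that neither failure occurs, and that the states below height $j$ have been found. Step 1) then lists the true cells. By Claim~\ref{cl:cells},
\[
F^{(j)}=\sum_Q z_Q\one_Q,
\]
where $z_Q$ is the common fingerprint of the strings in $Q$. At most $s_j$ of these coefficients are nonzero, so step 2) finds them, and step 3) forms the true states. By induction the decoder reaches the root, where $F_v=f$.

At height $j$, the message has $O(s_j\log(nqs/\eps))$ entries, each of $\lceil\log(2npd+1)\rceil$ bits. Summing over $j$ gives the stated length. The stored vectors have polynomial length and their entries are at most $q^n$ in absolute value, which gives the running time.
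\end{proof}

If only the total number of transitions is known, we use that number for every $s_j$. On a balanced tree this costs a further factor $O(\log n)$. By Theorem~\ref{th:lower}, in its range of parameters, the result is optimal up to the logarithmic factors. One of these factors is about $\log d$, which can be as large as $n\log q$.

We now return to the model of \cite{GF}.

\begin{corollary}\label{cor:blocks}
Let $q$ be constant. All $(t,h,\ell)$-sets can be reconciled with error $\eps$ by a linear scheme that runs in polynomial time and sends
$O\big((tn+th\ell\log n)\log^2(thn/\eps)\big)$ bits.
\end{corollary}
\begin{proof}
Take a balanced tree, and let $n_j$ be its number of nodes of height $j$. The number of transitions at $v$ is at most the number of distinct restrictions of differing strings to $I_v$. Choose one string in each block. Any other string of that block disagrees with it on at most $\ell$ of the disjoint sets $I_v$ of height $j$. We may therefore take $s_j=tn_j+th\ell$ and $d=th$. Then $s=O(tn+th\ell\log n)$.
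\end{proof}

The blocks may overlap, and no coordinates need identify them. Theorem~\ref{th:tree} also allows such sets to be combined.

\begin{example}
Suppose that a document has $r$ parts of length $n$, and that the versions of part $i$ form a union $D_i$ of $t$ blocks as above. Host $B$ lacks exactly the documents in $D_1\times\dots\times D_r$, and has nothing that Host $A$ lacks. Use a balanced tree within each part, and join these trees in any way. Each of the joining nodes has one transition. For constant $q$, the message therefore has $O(r^2(tn+th\ell\log n)\log^2(rthn/\eps))$ bits, although as many as $(th)^r$ documents differ.
\end{example}

\section{Meeting the Lower Bound over Large Alphabets}\label{sec:sharp}

The factor $2$ in Theorem~\ref{th:width} arises because $w$ random fingerprints need about $2\log w$ bits each in order to be distinct. With only slightly more than $\log w$ bits, a small fraction of the cells would be merged wrongly. We show that these mistakes can be repaired before the next depth is decoded. The short fingerprints define a basis in which a vector of long fingerprints is sparse, and Lemma~\ref{lem:sparse} recovers that vector at negligible cost.

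Assume that the signed difference has width at most $w$. Put
\[
\omega=\lceil\log(nqw/\eps)\rceil,\qquad \Lambda=n\omega^2,
\]
and assume that $q\ge\Lambda$. This is the case of records with relatively few fields, each of which has many possible values.

\subsection{Encoding}

The message has two parts, which use independent random choices.
\begin{enumerate}
\item Choose a prime $p_0$ between $8n^2w\Lambda/\eps$ and twice that number. Send the message of Section~\ref{sec:width} over $\F_{p_0}$. We call its fingerprints \emph{short}.
\item Let $T$ be the tree in which $v_1$ is the first leaf and $v_i$ joins $v_{i-1}$ to the $i$th leaf. Choose a prime $p$ between $4n^2w^2/\eps$ and twice that number, and define the \emph{long} fingerprints $F_{v_i}$ by \eqref{eq:F}. For each $i$, take the matrices $K_{v_i}$ and $G_i$ of Lemma~\ref{lem:sparse} with
\[
k=w+1+\lceil qw/\Lambda\rceil,\qquad N=qw,\qquad\delta=\eps/(4n).
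\]
Send $G_iK_{v_i}F^{\cS}_{v_i}$ modulo $2pq^n+1$.
\end{enumerate}
As before, Host $B$ obtains $G_iK_{v_i}F_{v_i}$ over the integers.

\subsection{Decoding}

For each state, the decoder keeps the data of both earlier schemes. Cells are those of Definition~\ref{def:width}. At depth $i$, it does the following.
\begin{enumerate}
\item Find the short fingerprints of all cells by steps 1) and 2) of the decoder in Section~\ref{sec:width}. Put cells with the same short fingerprint, including $0$, into one \emph{group}.
\item For a group with cells $Q_1,\dots,Q_g$ in a fixed order, put $P_j=Q_1\cup\dots\cup Q_j$ and define
\begin{equation}\label{eq:basis}
\psi_1=\one_{P_g},\qquad
\psi_j=|Q_j|\,\one_{P_{j-1}}-|P_{j-1}|\,\one_{Q_j}\quad(2\le j\le g).
\end{equation}
Compute their squared norms from the sizes of the cells, and their images under $K_{v_i}$ from \eqref{eq:prod} and linearity.
\item Apply Lemma~\ref{lem:sparse} with the vectors \eqref{eq:basis} of all groups. From the coefficients, compute the long fingerprint of each cell.
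\item Discard the cells with long fingerprint $0$, merge those with equal long fingerprints, and update the stored data as before.
\end{enumerate}

Call a true cell \emph{ambiguous} if its residual has the same short fingerprint as a different residual at that depth. The zero function counts as a residual.

\begin{claim}\label{cl:basis}
The vectors \eqref{eq:basis} formed from the true cells at depth $i$ are pairwise orthogonal. If at most $qw/\Lambda$ of these cells are ambiguous, then $F_{v_i}$ is a rational combination of at most $k$ of the vectors.
\end{claim}
\begin{proof}
Different groups have disjoint supports. Within a group, each $\psi_j$ with $j\ge2$ has sum zero and is supported on $P_j$, where $\psi_1$ and all $\psi_{j'}$ with $j'>j$ are constant. This proves orthogonality. It follows that the $g$ vectors of a group span the indicators of its $g$ cells.

By Claim~\ref{cl:cells}, $F_{v_i}$ is constant on cells and vanishes outside them. If all cells of a group have the same residual, that group needs only $\psi_1$. There are at most $w+1$ groups. In any other group every cell is ambiguous, and the group needs at most one vector for each cell.
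\end{proof}

\begin{theorem}\label{th:sharp}
Let $\omega=\lceil\log(nqw/\eps)\rceil$, and suppose that $q\ge n\omega^2$. Sets whose signed difference has width at most $w$ can be reconciled with error $\eps$ by a linear scheme that sends
\[
qnw\big(\log w+O(\log(n\omega/\eps))\big)
\]
bits. Decoding takes time polynomial in $n$, $q$, $w$ and $1/\eps$. Encoding takes time polynomial in these parameters and in the size of the host's input.

Suppose in addition that $\eps$ is fixed, $\lceil\log_qw\rceil=o(n)$ and $\log(n\log q)=o(\log w)$. Then the least possible message length is $(1+o(1))\,qnw\log w$, and this scheme attains it.
\end{theorem}
\begin{proof}
We bound four kinds of failure.

First, the event of Claim~\ref{cl:solve} fails with probability at most $2n^2w/p_0\le\eps/4$.

Second, by \eqref{eq:sz}, a given cell is ambiguous with probability at most $wn/p_0$. The expected number of ambiguous cells at all depths together is at most
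\[
\frac{qn^2w^2}{p_0}\le\frac{\eps}{8}\cdot\frac{qw}{\Lambda}.
\]
By Markov's inequality, their number exceeds $qw/\Lambda$ with probability at most $\eps/8$.

Third, long fingerprints fail to separate the residuals at some depth with probability at most $n^2w^2/p\le\eps/4$.

Fourth, the vectors in Claim~\ref{cl:basis} depend only on $f$ and the short fingerprints. They are therefore independent of $K_{v_i}$ and $G_i$. The conclusion of Lemma~\ref{lem:sparse} fails for them at some depth with probability at most $n\delta=\eps/4$.

Suppose that none of these failures occurs, and that the data at depth $i-1$ are correct. Step 1) finds the true short fingerprints, since Claim~\ref{cl:solve} does not require them to be distinct. Step 3) finds the true long fingerprints by Claim~\ref{cl:basis}. Step 4) then forms the true states. All cells in one state have the same short fingerprint, so the data at depth $i$ are correct. The decoder succeeds by induction, and its running time is bounded as in Theorems~\ref{th:width} and~\ref{th:tree}.

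The first part of the message has at most $qnw$ field elements, each of $\log w+O(\log(n\omega/\eps))$ bits. For the second part, $q\ge\Lambda$ gives $k=O(qw/\Lambda)$. Each of the $n$ depths has $O(k\omega)$ entries of $O(n\omega)$ bits. This part thus has
\[
O(n^2\omega^2qw/\Lambda)=O(qnw)
\]
bits. Under the additional assumptions, $q\to\infty$ and $\log(n\omega)=o(\log w)$. The last statement now follows from Theorem~\ref{th:lower}.
\end{proof}

For example, all the conditions hold when $q=w$, $n\to\infty$ and $n=w^{o(1)}$. In this range, the scheme is asymptotically as short as if Host $A$ had known the difference in advance.

\section{Conclusion}\label{sec:conc}

We have shown that a difference with a small deterministic automaton can be reconciled in one round and in polynomial time, with a message close to the size of the automaton. The schemes need shared randomness and an agreed order or tree. For signed differences of bounded width over large alphabets, the message meets the counting bound in the range of Theorem~\ref{th:sharp}.

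Several questions remain. We do not know whether these lengths can be achieved efficiently with zero error, or whether the factor $2$ can be removed for binary strings. It is also open whether the dependence on $d$ in Theorem~\ref{th:tree} is necessary for efficient decoding, and whether the factor equal to the height of the tree can be avoided when only the total number of transitions is known.

\appendices
\section{Proof of Lemma~\ref{lem:sparse}}

All norms are Euclidean unless marked otherwise. We use two published facts.
\begin{enumerate}
\item[(a)] There are absolute constants $c_1,c_2>0$ with the following property. Let $G$ have $m$ rows of independent uniform signs, and fix a subspace of dimension at most $2k$. Except with probability $e^{c_1k-c_2m}$, every $y$ in the subspace satisfies
\[
0.9\|y\|^2\le\|Gy\|^2/m\le1.1\|y\|^2 .
\]
This is the covering argument of \cite[Lemma 5.1]{BDDW}, which applies in any orthonormal basis.
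\item[(b)] Suppose that $\theta<\sqrt2-1$, and that $(1-\theta)\|z\|^2\le\|\Phi z\|^2\le(1+\theta)\|z\|^2$ for all $z$ with at most $2k$ nonzero entries. Then every $z$ with at most $k$ nonzero entries is the unique minimizer of $\|z'\|_1$ subject to $\Phi z'=\Phi z$ \cite{Candes}.
\end{enumerate}

We first show that $K_v$ nearly preserves the norm of a fixed vector. Let $C$ be a hashing matrix whose column $e$ has sign $\xi_e$ in row $b_e$. Let $y$ be a vector with one block $y_e$ for each column. Then
\[
\|(C\otimes I)y\|^2=\|y\|^2+2\sum_{e<e'}\xi_e\xi_{e'}\,\one[b_e=b_{e'}]\,\langle y_e,y_{e'}\rangle .
\]
The terms of the sum have mean zero and are uncorrelated. So the left side has mean $\|y\|^2$, and its variance is
\[
\frac4M\sum_{e<e'}\langle y_e,y_{e'}\rangle^2\le\frac2M\|y\|^4 .
\]
Up to reordering tensor factors, $K_v$ is a composition of at most $2n$ independent maps of this form, one for each node of the subtree at $v$. Conditioning on one map at a time gives, for a unit vector $y$,
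\begin{equation}\label{eq:var}
\mathbb E\|K_vy\|^2=1,\qquad
\operatorname{Var}\|K_vy\|^2\le(1+2/M)^{2n}-1\le 8n/M,
\end{equation}
where we used $M\ge4n$.

Put $u_i=\psi_i/\|\psi_i\|$ and $\gamma=1/(40N)$. Apply \eqref{eq:var} to each $u_i$, and to $(u_i+u_j)/\sqrt2$ whenever $i<j$ and the two vectors lie in the same summand. These are at most $N^2$ unit vectors. By Chebyshev's inequality, all their images have squared norm within $\gamma$ of $1$, except with probability
\[
\frac{8nN^2}{M\gamma^2}\le\frac{\delta}{2},
\]
provided that $c\ge25600$.

On this event, $|\langle Ku_i,Ku_j\rangle|\le2\gamma$ for distinct vectors in the same summand. For vectors in different summands the inner product is zero. By Gershgorin's theorem, the Gram matrix of the vectors $Ku_i$ has all its eigenvalues in $[0.95,1.05]$.

Fix such a $K$. Apply (a) to the at most $N^{2k}$ subspaces spanned by $2k$ of the vectors $Ku_i$, with repetitions allowed. If $c$ is large enough, its conclusion holds for all of them, except with probability $\delta/2$.

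The decoder now chooses positive rationals $\lambda_i$ with $0.99\le\lambda_i^2\|\psi_i\|^2\le1$. Let $\Phi$ have columns $\lambda_iGK\psi_i/\sqrt m$. For every $z$ with at most $2k$ nonzero entries,
\[
0.9\cdot0.95\cdot0.99\,\|z\|^2\le\|\Phi z\|^2\le1.1\cdot1.05\,\|z\|^2 .
\]
Thus (b) applies with $\theta=0.16$. If $z$ has at most $k$ nonzero entries, then $(z_i/\lambda_i)_i$ is the unique minimizer of $\|z'\|_1$ subject to
\[
\sum_i z_i'\,\lambda_i\,GK\psi_i=GK\sum_iz_i\psi_i .
\]
This is a linear program with rational data of polynomial size, so it can be solved exactly in polynomial time. Multiplying the solution by the numbers $\lambda_i$ gives $z$. \hfill$\square$

\end{document}
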